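# How many moments does an MMD GAN compare?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takhanov showed that the Maximum Mean Discrepancy compares $r$ local moments of two distributions when its kernel is defined by a pseudo-differential operator with a symbol of rank $r$. We study how many local moments are needed to approximate the MMD GAN kernel $\exp(-R^2|\varphi(x)-\varphi(x')|^2/2)$, where the critic $\varphi$ is piecewise affine with $d$ outputs and $R\to\infty$. The Mercer expansion needs about $R^d$ terms. We show that local moments save a power of $R$, and we find the exact exponent for several classes of critics.

For a scalar ReLU network whose neurons have linearly independent input weights, the exponent is $1-1/k$, where $k$ is the largest number of distinct nonzero gradients on a level set. For a residual block with $m$ such neurons and generic output weights, it is $\mathbb E\min(d,\mathrm{Bin}(m,1/2))$. For a generic max-affine critic on $\mathbb R^n$, it is $1-1/\min(k,n+1)$. The lower bounds hold for every symbol of the kernel and every choice of features.

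When the input weights are linearly dependent, the answer can depend on their arithmetic. We give a critic with two neurons and a weight $\theta$ whose exponent is $1/2$ if and only if $\theta$ is irrational.

## 1 Introduction

A generative model is often trained by minimizing a distance between its output and the data. One such distance is the Maximum Mean Discrepancy (MMD) of a Mercer kernel $K$:
$$
\mathrm{MMD}_K(\mu,\nu)^2=\iint K(x,x')\,d(\mu-\nu)(x)\,d(\mu-\nu)(x').
$$
In MMD GANs [9, 2], a standard kernel is composed with a trained network $\varphi:\mathbb R^n\to\mathbb R^d$, called the critic. The Gaussian kernel of bandwidth $1/R$ gives
$$
K_R(x,x')=\exp\big(-R^2|\varphi(x)-\varphi(x')|^2/2\big).\tag{1}
$$
The output dimension is usually small. The method of [1] uses the kernel (1) with $d=1$.

Takhanov [12] proposed to describe a kernel by the symbol of a pseudo-differential operator. If the symbol has rank $r$, then the MMD compares $r$ local moments, that is, the averages of $r$ features near each point. The usual translation invariant kernels need one local moment at every bandwidth. For other kernels, [12] bounds the error of an approximation with $r$ moments through the singular values of a given symbol. A kernel has many symbols, so this method gives only upper bounds.

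We ask what composition with a critic does to the number of moments. The Mercer expansion of (1) needs about $R^d$ terms, whereas an injective linear critic needs one local moment. Where between these values does a ReLU critic lie, and which property of the network decides?

Let $k$ be the largest number of distinct nonzero Jacobians on a level set of $\varphi$. This is a version of the number of linear regions of a network [11]. We prove that the number of moments grows in $R$ with exponent at most $d(1-1/k)$. Our main result, Proposition 9, is that the exponent equals
$$1-\frac1k$$
for every scalar network whose neurons have linearly independent input weights. For example, the critic $\|x\|_1$ on $\mathbb R^n$ has exponent $1-2^{-n}$. Propositions 10 and 11 give the exact exponents of vector-valued residual blocks and of generic max-affine critics.

For other networks, counting regions is not enough. The critic
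$$
\varphi_\theta(x)=x_1+\mathrm{ReLU}(-x_2-1)+\theta\,\mathrm{ReLU}(x_2-1),\qquad x\in[-2,2]^2,\quad\theta>0,\tag{2}
$$
has $k=3$ for all $\theta$. Its exponent is $1/2$ for irrational $\theta$. For a reduced fraction $\theta=p/q$, its lower and upper exponents are both $1/2+\Theta(1/\log(p+q))$ (Proposition 13).

Our upper bounds come from small sets that contain a translate of the set of gradients at every scale. Such sets are studied in connection with the arithmetic Kakeya conjecture [7, 6, 3, 13], and we adapt constructions from that literature. Exponents of the form $1-1/k$ occur there for patterns placed around prescribed centers [3, 14].

Those results count points, so they do not limit what arbitrary features can achieve. For the lower bounds, we turn a sequence of approximate symbols into a submodular function on the subspaces of $\mathbb R^{n+d}$. The underlying entropy inequality is the one used for quantum multiple-access channels [15]. To our knowledge, the number of local moments of (1) has not been studied before.

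## 2 Preliminaries

The data lie in a closed cube $\Omega\subset\mathbb R^n$, with Lebesgue measure normalized to have mass one. The letters $c,C$ denote positive constants independent of $R$.

### 2.1 Symbols and local moments

A *symbol* is a function $F\in L_2(\mathbb R^n\times\Omega)$. We write $\xi$ for its frequency variable and $x$ for its data variable. It defines the kernel
$$
K^F(x,x')=\int_{\mathbb R^n}F(\xi,x)^\ast F(\xi,x')\,e^{\mathrm i\xi^T(x'-x)}\,d\xi .
$$
Up to a constant, this is the kernel of $\mathcal F\,F(\xi,D)^\dagger F(\xi,D)\,\mathcal F^{-1}$, as in [12]. Since ReLU critics are not smooth, we drop the smoothness required of symbols there.

A symbol $G(\xi,x)=\sum_{j=1}^rf_j(\xi)g_j(x)$ has rank at most $r$, and $\mathrm{MMD}_{K^G}$ compares the local moments of the features $g_j$. Following [12], set
$$
d^0_K(r)=\inf\{\|F-G\|_{L_2}:\ K^F=K,\ \operatorname{rank}G\le r\}.
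$$
Equivalently, $d_K^0(r)^2$ is the infimum, over all symbols of $K$, of the sum of the squared singular values after the $r$th. Every symbol of (1) has norm one, so $d_{K_R}^0(r)$ is a relative error.

**Definition 1.** Let $r(R,\epsilon)=\min\{r:d^0_{K_R}(r)\le\epsilon\}$. The lower and upper *moment exponents* of $\varphi$ are
$$
\gamma_-(\varphi)=\lim_{\epsilon\to0}\liminf_{R\to\infty}\frac{\log r(R,\epsilon)}{\log R},\qquad
\gamma_+(\varphi)=\lim_{\epsilon\to0}\limsup_{R\to\infty}\frac{\log r(R,\epsilon)}{\log R}.
$$
We write $\gamma(\varphi)=a$ if both equal $a$.

### 2.2 Piecewise affine critics

A *critic* is a continuous nonconstant map $\varphi:\Omega\to\mathbb R^d$ that equals $A_ix+b_i$ on each of finitely many disjoint open convex sets $\Omega_i$, which cover $\Omega$ up to a null set. We assume that each $A_i$ is zero or has rank $d$. For $d=1$ this is automatic, and we identify $A_i$ with the gradient.

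For $t\in\mathbb R^d$, let
$$\mathcal A(t)=\{A_i:\ A_i\ne0,\ t\in\varphi(\Omega_i)\}.$$
A nonempty subset of some $\mathcal A(t)$ is called *active*. We put $k(\varphi)=\max_t|\mathcal A(t)|$.

### 2.3 States and entropy

If $\psi$ is a bounded random vector in a Hilbert space and $\rho=\mathbb E\,\psi\psi^\dagger$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$, then
$$
\tau_r(\rho):=\sum_{j>r}\mu_j=\min_{\dim E\le r}\mathbb E\operatorname{dist}(\psi,E)^2.\tag{3}
$$
If $\|\psi\|=1$, we call $\rho$ a *state*. Its entropy $S(\rho)=-\sum\mu_j\log\mu_j$ is concave. In finite dimension, the relative entropy $D(\rho\|\rho')=\operatorname{tr}\rho(\log\rho-\log\rho')$ is jointly convex and homogeneous on pairs of positive operators [10].

## 3 Local moments from sets with small projections

For a point $p=(\omega_p,\lambda_p)\in\mathbb R^n\times\mathbb R^d$ and a $d\times n$ matrix $A$, write
$$
\lambda(p)=\lambda_p,\qquad \pi_A(p)=A^T\lambda_p-\omega_p .
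$$

**Definition 2.** For a finite set $\mathcal A$ of matrices, $\kappa(\mathcal A)$ is the infimum of the numbers $\gamma$ with the following property. For all large $R$ there is a finite set $P\subset\mathbb R^n\times\mathbb R^d$ such that every point of the ball $\{|\lambda|\le R\}$ is within $\sqrt d$ of $\lambda(P)$, and $|\pi_A(P)|\le R^\gamma$ for all $A\in\mathcal A$.

**Proposition 1.** *Every critic satisfies $\gamma_+(\varphi)\le\max\{\kappa(\mathcal A):\mathcal A\text{ active}\}$.*

*Proof.* Fix $\gamma$ larger than the maximum, and fix $\delta>0$. Let $H$ be the $L_2$ space of the Gaussian measure $N(0,R^2I)$ on $\mathbb R^d$. The vectors $\Phi(t)(\lambda)=e^{\mathrm i\lambda^Tt}$ satisfy
$$\langle\Phi(t),\Phi(t')\rangle=e^{-R^2|t-t'|^2/2}.\tag{4}$$

We first separate the levels of $\varphi$. Partition $\mathbb R^d$ into finitely many Borel sets as follows. Each value of a constant piece forms its own set, and the other points are grouped according to $\mathcal A(t)$. By inner regularity, these sets contain disjoint compact sets $T_1,\dots,T_q$ such that $\varphi^{-1}(\bigcup T_a)$ has measure at least $1-\delta^2$.

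The Fourier transform gives a unitary map $H\to L_2(\mathbb R^d)$ that takes $\Phi(t)$ to a multiple of $s\mapsto e^{-R^2|s-t|^2}$. Partition the $s$-space according to the nearest $T_a$. This gives orthogonal projections $Q_a$ on $H$ with sum $I$, such that $\|Q_a\Phi(t)-\Phi(t)\|\to0$ uniformly on $T_a$ as $R\to\infty$. The map $Jh=(Q_1h,\dots,Q_qh)$ is an isometry $H\to H^q$. For $t\in T_a$, the vector $J\Phi(t)$ is within $o(1)$ of $\Phi(t)$ placed in the $a$th copy of $H$.

Next we define a unitary group $U_x$ on $H^q$. If $T_a$ is a point, $U_x$ is the identity on the $a$th copy. Otherwise, take a set $P$ from Definition 2 for the active set of $T_a$ and the radius $R\log R$. Partition the ball of this radius into cells $C_p$, $p\in P$, with $C_p$ within $\sqrt d$ of $\lambda_p$. Let $U_x$ multiply by $e^{\mathrm i\omega_p^Tx}$ on $C_p$, and by $1$ outside the ball. The complement of the ball has Gaussian measure $o(1)$.

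For $x\in\Omega_i\cap\varphi^{-1}(T_a)$ and $\lambda\in C_p$, we have
$$
\big(U_{-x}\Phi(\varphi(x))\big)(\lambda)=e^{\mathrm i\lambda_p^Tb_i}\;e^{\mathrm i\pi_{A_i}(p)^Tx}\;e^{\mathrm i(\lambda-\lambda_p)^T(A_ix+b_i)}.
$$
The last exponent is bounded independently of $R$. So the last factor is uniformly within $\delta$ of a Taylor polynomial whose degree $N$ does not depend on $R$. We therefore use the features
$$
\mathbf 1_{\Omega_i\cap\varphi^{-1}(T_a)}(x)\,x^\alpha e^{\mathrm i\eta^Tx},\qquad |\alpha|\le N,\quad\eta\in\pi_{A_i}(P),
$$
and the indicator of $\varphi^{-1}(T_a)$ for each one-point $T_a$. For large $R$, the map $\Theta(x)=U_{-x}J\Phi(\varphi(x))$ is within $3\delta$ in $L_2(\Omega;H^q)$ of a sum $\sum_jh_jg_j(x)$ over these features. There are at most $C(\delta)(R\log R)^\gamma$ terms.

It remains to produce a scalar symbol. The space $H^q$ is a finite orthogonal sum of spaces $H_l$ on which $U_x=e^{\mathrm i\omega_l^Tx}$. Choose disjoint balls $B_l\subset\{|\xi-\omega_l|\le\delta\}$ and an isometry $J':H^q\to L_2(\mathbb R^n)$ that maps $H_l$ into $L_2(B_l)$. Put
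$$
F(\xi,x)=e^{-\mathrm i\xi^Tx}\big(J'J\Phi(\varphi(x))\big)(\xi).
$$
Then $K^F=K_R$ by (4), and $\|F(\cdot,x)-J'\Theta(x)\|\le\delta|x|$. Hence $F$ is within $(3+\max_\Omega|x|)\delta$ of $\sum_j(J'h_j)(\xi)g_j(x)$. $\square$

### 3.1 Constructing the sets

A fixed finite configuration can be amplified to every radius. Amplification and covering by random translates are standard in the arithmetic Kakeya problem [6]. We use random dilations so that arbitrary real matrices are allowed.

**Proposition 2.** *Let $L>1$, and let $P_1,\dots,P_q\subset\mathbb R^n\times\mathbb R^d$ be finite and nonempty. Suppose that, for every affine subspace $W\subset\mathbb R^d$, at most a fraction $L^{\dim W-d}$ of the points of each $P_j$ have $\lambda\in W$. Then every probability vector $(w_j)$ satisfies*
$$
\kappa(\mathcal A)\le\max_{A\in\mathcal A}\sum_jw_j\log_L|\pi_A(P_j)| .
$$

For $d=1$, the hypothesis holds if $|P_j|=L$ and $\lambda$ is injective on $P_j$.

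*Proof.* Take independent random points $Y_1,\dots,Y_N$, of which $\lceil w_j\log_LR\rceil$ are uniform on $P_j$. Then $L^N\ge R$ and $N=O(\log R)$. Let $u_1,\dots,u_N$ be independent and uniform on $[0,R]$, and put $Y=\sum u_lY_l$. Define $Y'$ with the same $u_l$ and independent copies $Y_l'$.

The vectors $\delta_l=\lambda(Y_l-Y_l')$ lie in a fixed finite set, so their span belongs to a fixed finite family of subspaces. It equals a given $W$ with probability at most $L^{N(\dim W-d)}\le R^{\dim W-d}$. Given the $\delta_l$, choose a basis of $W$ among them and condition on the other $u_l$. The event $|\sum u_l\delta_l|\le\sqrt d$ then has probability at most $CR^{-\dim W}$. Therefore
$$
\mathbb P\big(|\lambda(Y)-\lambda(Y')|\le\sqrt d\big)\le CR^{-d}.
$$
Fix $u$ for which this bound holds conditionally, and let $P'$ be the support of $Y$. By the Cauchy–Schwarz inequality, $\lambda(P')$ meets at least $cR^d$ unit lattice cubes. They lie within $CR\log R$ of the origin.

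Translate $P'$ by $(0,z)$, where $z$ is a uniform integer point of a centered cube of side $C'R\log R$ and $C'$ is large. Each unit cube that meets $\{|\lambda|\le R\}$ is hit with probability at least $c\log^{-d}R$. By the union bound, some $O(\log^{d+1}R)$ translates hit all these cubes. Their union $P$ satisfies
$$
|\pi_A(P)|\le C\log^{d+1}R\,\prod_j|\pi_A(P_j)|^{\lceil w_j\log_LR\rceil}.\qquad\square
$$

The next observation is well known; compare [13, Section 4].

**Proposition 3.** *Let $\Lambda\subset\mathbb R$ be finite, let $m\ge1$, and let $\eta>0$. There is a finite set $B\subset\mathbb Z[\Lambda]$ with $|B|\ge2$ such that the sums $\theta_1b_1+\dots+\theta_mb_m$, where $\theta_i\in\Lambda$ and $b_i\in B$, take at most $|B|^{1+\eta}$ values.*

*Proof.* The monomials of degree at most $j$ in the elements of $\Lambda$ generate a free abelian group $G_j$ of rank $1\le n_j\le(j+1)^{|\Lambda|}$. Hence $n_{j+1}<(1+\eta)n_j$ for some $j$. Let $B$ consist of the elements whose coordinates in a basis of $G_j$ lie in $\{1,\dots,N\}$. The sums lie in $G_{j+1}$ and have coordinates $O(N)$ in a fixed basis. Take $N$ large. $\square$

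**Proposition 4.** *We have*
$$
\kappa(\mathcal A)\le\max_{A\in\mathcal A}\frac1{|\mathcal A|}\sum_{M\in\mathcal A}\operatorname{rank}(A-M).
$$
*In particular, every critic satisfies $\gamma_+(\varphi)\le d\,(1-1/k(\varphi))$.*

*Proof.* Apply Proposition 3 with $m=d$ to the entries of all the matrices $A-M$. Put $P_M=\{(M^T\lambda,\lambda):\lambda\in B^d\}$. An affine subspace $W$ contains at most $|B|^{\dim W}$ points of $B^d$, so Proposition 2 applies with $L=|B|$.

A vector of $\pi_A(P_M)=(A-M)^TB^d$ is determined by $\operatorname{rank}(A-M)$ of its coordinates. Each coordinate takes at most $|B|^{1+\eta}$ values. Use equal weights and let $\eta\to0$. The last assertion follows from Proposition 1. $\square$

## 4 A submodular function associated with symbols

Throughout this section we fix $\gamma>\gamma_-(\varphi)$ and an active set $\mathcal A\subset\mathcal A(t_0)$. By Definition 1, there are a sequence $R\to\infty$, symbols $F$ of $K_R$, and subspaces $E\subset L_2(\mathbb R^n)$ such that
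$$
\dim E\le R^\gamma,\qquad\int_\Omega\operatorname{dist}(F(\cdot,x),E)^2\,dx\to0.\tag{5}
$$
All limits are taken along this sequence.

Now let $U_x$ denote multiplication by $e^{\mathrm i\xi^Tx}$ on $L_2(\mathbb R^n)$. The map $x\mapsto U_xF(\cdot,x)$ is a feature map of $K_R$, and two feature maps of a kernel differ by an isometry between their closed spans. So there are vectors $\Phi(t)\in L_2(\mathbb R^n)$, $t\in\varphi(\Omega)$, that satisfy (4) and
$$F(\cdot,x)=U_{-x}\Phi(\varphi(x))\quad\text{for almost every }x.$$
We extend the symbol away from the graph of $\varphi$ by setting
$$
\Psi(x,t)=U_{-x}\Phi(t).
$$
These are unit vectors.

Fix $A_\ast\in\mathcal A$. Let $X\in\mathbb R^n$ and $Y\in\mathbb R^d$ be independent and uniform on sufficiently small centered cubes, which do not depend on $R$. Put $Z=(X,\,t_0+A_\ast X+Y)$. For a linear subspace $V\subset\mathbb R^{n+d}$, condition on the coset of $Z$ and define the random state
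$$
\rho_V=\mathbb E\big[\Psi(Z)\Psi(Z)^\dagger\ \big|\ Z+V\big].
$$
Given $Z+V$, the point $Z$ is uniform on a slice of a parallelepiped. If $\ell_V$ is the volume of this slice, then Fubini's theorem gives
$$\mathbb E\,\ell_V^{-1}<\infty.\tag{6}$$

**Definition 3.** A subspace $V$ is *$\alpha$-compressible* if $\mathbb E\,\tau_{R^\alpha}(\rho_V)\to0$.

By (3), every subspace of an $\alpha$-compressible space is $\alpha$-compressible.

**Proposition 5.** *For $A\in\mathcal A$, the graph $\Gamma_A=\{(h,Ah):h\in\mathbb R^n\}$ is $\gamma$-compressible.*

*Proof.* Choose $x_A$ in a piece with Jacobian $A$ such that $\varphi(x_A)=t_0$. Let $A^+$ be a right inverse of $A$. For $z=(x,t)$, put
$$
w(z)=A^+(t-t_0-Ax),\qquad y(z)=x_A+x+w(z).
$$
Since the cubes are small, $y(Z)$ lies in the same piece as $x_A$. Thus $\varphi(y(z))=t$ on the support of $Z$. The affine map $y$ is surjective, so $y(Z)$ has a bounded density, and almost surely
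$$
\Psi(Z)=U_{x_A+w(Z)}F(\cdot,y(Z)).
$$
By (5), the mean squared distance from $\Psi(Z)$ to $U_{x_A+w(Z)}E$ tends to zero. This subspace depends only on $Z+\Gamma_A$, so (3) finishes the proof. $\square$

A small remainder can carry a large entropy, because a symbol may use arbitrarily many frequencies. We remove this remainder by the sampling argument of Frieze, Kannan and Vempala [5].

**Proposition 6.** *There are nonrandom subspaces $W\subset L_2(\mathbb R^n)$ with $\dim W\le R^C$ and $\mathbb E\operatorname{dist}(\Psi(Z),W)^2\to0$.*

*Proof.* Let $\psi,\psi_1,\dots,\psi_M$ be independent copies of a random vector of norm at most one. Let $(\mu_l,e_l)$ be the eigenpairs of $\rho=\mathbb E\,\psi\psi^\dagger$ with $\mu_l>0$, and let $N=\operatorname{span}(\psi_1,\dots,\psi_M)$. The vector $(M\mu_l)^{-1}\sum_j\psi_j\psi_j^\dagger e_l$ lies in $N$, has mean $e_l$, and has variance at most $1/(M\mu_l)$. Hence
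$$
\mathbb E\operatorname{dist}(\psi,N)^2=\sum_l\mu_l\,\mathbb E\operatorname{dist}(e_l,N)^2\le\frac rM+\tau_r(\rho).\tag{7}
$$

By (4), $\|\Phi(t)-\Phi(t')\|\le R|t-t'|$. Let $Q$ be the orthogonal projection onto the span of the values of $\Phi$ on an $R^{-2}$-net of $\varphi(\Omega)$. Then $\operatorname{rank}Q\le CR^{2d}$, and $\Psi_0(x,t)=U_{-x}Q\Phi(t)$ is within $1/R$ of $\Psi(x,t)$.

Conditioning on $Z+\Gamma_{A_\ast}$ is the same as conditioning on $Y$. Apply (7) conditionally to $\Psi_0(Z)$, with $r=R^\gamma$ and with $M=\lceil R^{\gamma+1}\rceil$ independent copies $X_j$ of $X$. By Proposition 5, the mean of the right side tends to zero. For every value of $Y$, the sampled vectors lie in
$$W=\sum_{j=1}^MU_{-X_j}\operatorname{range}Q.$$
Fix values of the $X_j$ for which the error is at most its mean. $\square$

**Proposition 7.** *There is a nonnegative, nondecreasing function $f$ on the subspaces of $\mathbb R^{n+d}$ such that:*

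*(a) $f(V+V')+f(V\cap V')\le f(V)+f(V')$ for all $V,V'$;*

*(b) $f(V)\le\alpha$ if $V$ is $\alpha$-compressible, so that $f(\Gamma_A)\le\gamma$ for $A\in\mathcal A$;*

*(c) $f(V)\ge\dim V$ if $V\subset\{0\}\times\mathbb R^d$.*

*Proof.* Let $\Psi'(z)$ be the normalized projection of $\Psi(z)$ onto $W$, or a fixed unit vector of $W$ if the projection vanishes. Define $\rho'_V$ from $\Psi'$ in the same way as $\rho_V$. By Proposition 6, in the trace norm,
$$
\mathbb E\|\rho_V-\rho_V'\|_1\to0.\tag{8}
$$
Put $h(V)=\mathbb E\,S(\rho'_V)$. Then $0\le h(V)\le C\log R$, and $h$ is nondecreasing by concavity of $S$. Let $f(V)$ be the limit of $h(V)/\log R$ along a fixed free ultrafilter on our sequence.

(a) Choose linear coordinates $Z=(Z_0,Z_1,Z_2,Z_3)$ in which $V$ is the space of $(Z_0,Z_1)$ and $V'$ is the space of $(Z_0,Z_2)$. Condition on $Z_3$, and let $p$ denote conditional densities. Then
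$$
\rho'_{V'}=\int p(z_2|z_1)\,\rho'_{V\cap V'}\,dz_2,\qquad
\rho'_{V+V'}=\int p(z_2)\,\rho'_V\,dz_2 .
$$
Joint convexity and homogeneity give
$$
D(\rho'_{V'}\|\rho'_{V+V'})\le\int p(z_2|z_1)\Big(D(\rho'_{V\cap V'}\|\rho'_V)+\log\frac{p(z_2|z_1)}{p(z_2)}\Big)dz_2 .
$$
For $V_1\subset V_2$ we have $\mathbb E\,D(\rho'_{V_1}\|\rho'_{V_2})=h(V_2)-h(V_1)$. Taking expectations therefore yields
$$
h(V+V')-h(V')\le h(V)-h(V\cap V')+I(Z_1;Z_2|Z_3).
$$
The conditional mutual information does not depend on $R$. It is finite, since all marginals of $Z$ have bounded densities and bounded supports. Divide by $\log R$ and pass to the limit.

(b) Separating the largest $\lfloor R^\alpha\rfloor$ eigenvalues from the others gives
$$
S(\rho'_V)\le\log2+\alpha\log R+\tau_{R^\alpha}(\rho'_V)\log\dim W .
$$
By (8), the mean of the last term is $o(\log R)$.

(c) Let $v=\dim V\ge1$. The variable $X$ is constant on cosets of $V$, so (4) gives $\operatorname{tr}\rho_V^2\le CR^{-v}/\ell_V$. Fix $0<\eta<1$, and let $\Pi$ be the spectral projection of $\rho'_V$ for eigenvalues at least $R^{\eta-v}$. Its rank is at most $R^{v-\eta}$. By the Cauchy–Schwarz inequality and (6),
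$$
\mathbb E\operatorname{tr}(\Pi\rho_V)\le\big(R^{v-\eta}\,\mathbb E\operatorname{tr}\rho_V^2\big)^{1/2}\le CR^{-\eta/2}.
$$
By (8), $\mathbb E\operatorname{tr}(\Pi\rho_V')\to0$ too. Hence $h(V)\ge(1-o(1))(v-\eta)\log R$. Let $\eta\to0$. $\square$

## 5 Intrinsic dimensionality of MMD GAN kernels

### 5.1 Scalar networks

**Definition 4.** A finite set in $\mathbb R^n$ is *binary* if, on each of its subsets with at least two elements, some linear functional takes exactly two values.

**Example.** Affinely independent sets are binary. So are subsets of the vertex set of a parallelepiped.

**Proposition 8.** *If $d=1$ and $\mathcal A$ is active and binary, then $\gamma_-(\varphi)\ge1-1/|\mathcal A|$.*

*Proof.* Fix $\gamma>\gamma_-(\varphi)$ and take $f$ from Proposition 7. For nonempty $\mathcal S\subset\mathcal A$, put $V_{\mathcal S}=\bigcap_{a\in\mathcal S}\Gamma_a$. We show by induction that
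$$
f(V_{\mathcal S})\le1-|\mathcal S|(1-\gamma).\tag{9}
$$
For one element, this is (b).

Otherwise, choose $h$ such that $a^Th$ takes exactly two values $c_0,c_1$ on $\mathcal S$. Split $\mathcal S$ accordingly into $\mathcal S_0$ and $\mathcal S_1$. Then $(h,c_0)\in V_{\mathcal S_0}$ and $(h,c_1)\in V_{\mathcal S_1}$, so the sum of these spaces contains the line $\{0\}\times\mathbb R$. By (a) and (c),
$$
f(V_{\mathcal S})\le f(V_{\mathcal S_0})+f(V_{\mathcal S_1})-1,
$$
which proves (9). Since $f(V_{\mathcal A})\ge0$, we get $\gamma\ge1-1/|\mathcal A|$. $\square$

Consider a network with $m$ neurons:
$$
y_j=w_j^Tx+b_j+\sum_{l<j}u_{jl}z_l,\qquad z_j=\max(\alpha y_j,y_j),\qquad\varphi(x)=w_0^Tx+\sum_{j=1}^mv_jz_j.\tag{10}
$$
The parameter $\alpha<1$ covers the ReLU, the leaky ReLU and the absolute value. The case $u=0$ is a network with one hidden layer. In general the depth is arbitrary, and every neuron also receives the input.

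**Proposition 9.** *Let $\varphi$ be a nonconstant network (10) with $w_1,\dots,w_m$ linearly independent. Then*
$$
\gamma(\varphi)=1-\frac1{k(\varphi)} .
$$

*Proof.* By backpropagation, every gradient has the form $w_0+\sum_jc_jw_j$, where
$$
c_j=s_j\Big(v_j+\sum_{l>j}u_{lj}c_l\Big),\qquad s_j\in\{\alpha,1\}.
$$
By linear independence, each $c_j$ is an affine function of the gradient. Given a set of at least two gradients, take the largest $j$ for which $c_j$ is not constant on it. The expression in parentheses is constant on this set, so $c_j$ takes exactly two values. Hence every active set is binary. Propositions 8 and 4 give the two bounds. $\square$

**Example.** On $[-1,1]^n$, the critic $\|x\|_1$ has $k=2^n$, so its exponent is $1-2^{-n}$. The max-pooling critic $\max_ix_i$ has exponent $1-1/n$, by Propositions 8 and 4.

### 5.2 Several outputs

**Proposition 10.** *Let $\Omega$ be centered at the origin, and let*
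$$\varphi(x)=Mx+\sum_{j=1}^mv_j\,\mathrm{ReLU}(w_j^Tx),\qquad v_j\in\mathbb R^d\setminus\{0\}.$$
*Suppose that the $d$ rows of $M$ and the vectors $w_1^T,\dots,w_m^T$ are jointly linearly independent. Then*
$$
\gamma(\varphi)=2^{-m}\sum_{J\subset\{1,\dots,m\}}\dim\operatorname{span}\{v_j:j\in J\}.\tag{11}
$$
*For $v_j$ in general position, this equals $\mathbb E\min(d,\mathrm{Bin}(m,1/2))$.*

*Proof.* The Jacobians are $A_s=M+\sum_js_jv_jw_j^T$, where $s\in\{0,1\}^m$. Near the origin, $Mx$ and the $w_j^Tx$ can be prescribed independently. So every $A_s$ has rank $d$ and belongs to $\mathcal A(0)$. Moreover,
$$\operatorname{rank}(A_s-A_{s'})=\dim\operatorname{span}\{v_j:s_j\ne s_j'\}.$$
Propositions 1 and 4 give the upper bound.

For the lower bound, fix $\gamma>\gamma_-(\varphi)$ and take $f$ from Proposition 7. Choose $h_j$ with $Mh_j=0$ and $w_l^Th_j=\delta_{lj}$. Let $L_j^0$ and $L_j^1$ be the lines spanned by $(h_j,0)$ and $(h_j,v_j)$. Then $\sum_jL_j^{s_j}\subset\Gamma_{A_s}$, so for uniformly random $s$,
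$$\gamma\ge\mathbb E_s\,f\Big(\sum_jL_j^{s_j}\Big).$$
The space $L_j^0+L_j^1$ contains $(0,v_j)$. By (a) and monotonicity, every subspace $V$ satisfies
$$
f(V+L_j^0)+f(V+L_j^1)\ge f(V)+f\big(V+\mathbb R(0,v_j)\big).
$$
Thus the expectation does not increase when we replace $L_j^{s_j}$ by the span of $s_j(0,v_j)$. Make this replacement for $j=1,\dots,m$ in turn. By (c), the final expectation is at least the right side of (11). $\square$

### 5.3 Generic gradients

The gradients of a network satisfy many relations. When there are none, the exponent stops increasing after $n+1$ regions.

**Proposition 11.** *Let $d=1$, and suppose that the coordinates of the distinct nonzero gradients of $\varphi$ are algebraically independent over $\mathbb Q$. Then*
$$
\gamma(\varphi)=1-\frac1{\min(k(\varphi),n+1)} .
$$
*In particular, this holds for $\varphi(x)=\max_i(a_i^Tx+b_i)$ for almost all $(a_i)$ and all $(b_i)$.*

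*Proof.* Any $n+1$ or fewer gradients are affinely independent, so Proposition 8 gives the lower bound. By Propositions 1 and 4, it remains to show that $\kappa(\mathcal A)\le n/(n+1)$ for an active set $\mathcal A=\{a_0,a_1,\dots\}$ with at least $n+2$ elements.

The kernel of $\pi_{a_i}$ is spanned by $p_i=(a_i,1)$. For $i>n$, write $p_i=\sum_{j=0}^nc_{ij}p_j$. The numbers $t_{ij}=c_{ij}/c_{i0}$, with $i>n$ and $1\le j\le n$, are algebraically independent. Indeed, together with $a_0,\dots,a_n$ they are obtained from the original coordinates by a birational change of variables.

Put $t_0=1$, $t_j=t_{n+1,j}$, $e_j=t_jp_j$ and $\theta_{ij}=t_{ij}/t_j$. For $i>n$, the vector $p_i$ is proportional to $e_0+\sum_{j\ge1}\theta_{ij}e_j$. Also, $t_1,\dots,t_n$ are algebraically independent over the field generated by the $\theta_{ij}$.

Take $B$ from Proposition 3 with $m=2$ and $\Lambda=\{1\}\cup\{-\theta_{ij}\}$. Put
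$$P=\Big\{\sum_{j=0}^nb_je_j:\ b_j\in B\Big\}.$$
The map $\lambda=\sum b_jt_j$ is injective on $P$, and $|P|=|B|^{n+1}$. For $i\le n$, the value of $\pi_{a_i}$ does not depend on $b_i$. For $i>n$, it is determined by the $n$ numbers $b_j-\theta_{ij}b_0$. So every projection has at most $|B|^{n(1+\eta)}$ elements. Apply Proposition 2 and let $\eta\to0$. $\square$

## 6 Dependence on the arithmetic of the weights

For a finite set $\mathcal B\subset\mathbb Q$ with at least two elements, let $\beta(\mathcal B)$ be the least $\beta$ such that every finite nonempty $P\subset\mathbb Q^2$ satisfies
$$
|\{\lambda:(\omega,\lambda)\in P\}|\le\max_{b\in\mathcal B}|\{b\lambda-\omega:(\omega,\lambda)\in P\}|^{\beta}.\tag{12}
$$
This is the sum-difference exponent of Katz and Tao [7], denoted $\mathrm{SD}(\mathcal B;\infty)$ in [13]. It lies in $[1,2]$.

**Proposition 12.** *Let $\varphi(x_1,x_2)=x_1+\psi(x_2)$, where $\psi$ is piecewise affine with set of slopes $\mathcal B$ as above. Suppose that $\{(1,b):b\in\mathcal B\}$ is active. Then*
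$$
\frac2{2+\beta(\mathcal B)}\le\gamma_-(\varphi)\le\gamma_+(\varphi)\le\frac1{\beta(\mathcal B)} .
$$

*Proof.* Write $\beta=\beta(\mathcal B)$. For $0<\beta'<\beta$, take a set $P$ that violates (12) with exponent $\beta'$, and keep one point for each value of $\lambda$. Lift it by $(\omega,\lambda)\mapsto((\lambda,\omega),\lambda)$. On the lifted set, $\pi_{(1,b)}=(0,b\lambda-\omega)$. Propositions 2 and 1 give $\gamma_+(\varphi)\le1/\beta'$, which proves the upper bound.

For the lower bound, fix $\gamma>\gamma_-(\varphi)$ and use the objects of Section 4. The main step is to show that the line $L=\mathbb R(1,0,0)$ satisfies
$$f(L)\le\beta\gamma.\tag{13}$$

Let $\nu_t$ be the probability measure $|\Phi(t)(\xi)|^2d\xi$ on $\mathbb R^2$, and put $\delta=R^{-\gamma}/\log R$. For $b\in\mathcal B$, divide the plane into the strips $\{j\le\xi_2-b\xi_1<j+1\}$, $j\in\mathbb Z$. Call a strip *light* if its $\nu_t$-measure is at most $\delta$, and *heavy* otherwise. Let $\Pi$ be multiplication by the indicator of the union of the light strips.

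The line $V=\mathbb R(-b,1,0)$ lies in $\Gamma_{(1,b)}$, so it is $\gamma$-compressible. On a coset of $V$, the value of $t$ is constant. The vector $\Psi$ equals $e^{-\mathrm is(\xi_2-b\xi_1)}\Psi(z_0)$, where $z_0$ is a point of the coset and $s$ is uniform on an interval $I$ of bounded length, proportional to $\ell_V$.

Choose a function $w\ge\mathbf 1_I$ with $\int w\le C$ and with Fourier transform supported in $[-1,1]$. Majorizing $\mathbf 1_I$ by $w$ and expanding the square, we get, for every unit vector $v$,
$$
\langle v,\Pi\rho_V\Pi v\rangle\le\frac C{\ell_V}\sum_{\text{light strips }\Sigma}\Big(\int_\Sigma|v|\,|\Phi(t)|\,d\xi\Big)^2\le\frac{C\delta}{\ell_V}.
$$
The total measure of the light strips is $\operatorname{tr}\Pi\rho_V\Pi$. By (3), $\tau_r(\Pi\rho_V\Pi)\le\tau_r(\rho_V)$. Hence
$$
\operatorname{tr}\Pi\rho_V\Pi\le CR^\gamma\delta/\ell_V+\tau_{R^\gamma}(\rho_V),
$$
and the mean of the right side tends to zero by (6). Therefore the set $\Xi_t$ of frequencies that lie in a heavy strip for every $b$ has $\nu_t$-measure $1-o(1)$ on average.

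Round the points of $\Xi_t$ down to $\mathbb Z^2$. The resulting set is finite, since there are at least two slopes. For each $b$ there are at most $1/\delta$ heavy strips. As $b$ is rational, $b\xi_1-\xi_2$ takes at most $C/\delta$ values on the rounded set. By (12), $\lfloor\xi_1\rfloor$ takes at most $(C/\delta)^\beta$ values $j$ on $\Xi_t$.

On a coset of $L$ we have $\Psi(x_1,x_2,t)=e^{-\mathrm ix_1\xi_1}\Psi(0,x_2,t)$. By Taylor's formula, the restriction of this vector to $\Xi_t$ is within $o(1)$ of the span of
$$
\mathbf 1_{\Xi_t}\mathbf 1_{\{\lfloor\xi_1\rfloor=j\}}(\xi_1-j)^l\,\Psi(0,x_2,t),\qquad0\le l\le\log R .
$$
This span depends only on the coset and has dimension at most $R^{\beta\gamma+o(1)}$. So $L$ is $\alpha$-compressible for every $\alpha>\beta\gamma$, and (13) follows from (b).

Two distinct planes $\Gamma_{(1,b)}$ span $\mathbb R^3$ and meet in the line $L'=\mathbb R(1,0,1)$. By Proposition 7, $f(L')\le2\gamma-1$. Since $L+L'$ contains $(0,0,1)$,
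$$
1\le f(L)+f(L')\le\beta\gamma+2\gamma-1 .
$$
Thus $\gamma\ge2/(2+\beta)$. $\square$

**Proposition 13.** *Let $\varphi_\theta$ be the critic (2). If $\theta$ is irrational, then $\gamma(\varphi_\theta)=1/2$. If $\theta=p/q$ with coprime positive integers $p,q$, then*
$$
\frac12+\frac c{\log(p+q)}\le\gamma_-(\varphi_\theta)\le\gamma_+(\varphi_\theta)\le\frac12+\frac C{\log(p+q)},
$$
*where $c,C>0$ are absolute constants.*

*Proof.* The slopes are $-1,0,\theta$, and the level set $\{\varphi_\theta=0\}$ meets all three pieces. Proposition 8, applied to two of the gradients, gives $\gamma_-\ge1/2$.

Use the coordinates $u=-\theta(\lambda+\omega)$ and $v=\theta\lambda-\omega$. The three forms $b\lambda-\omega$ are proportional to $u$, $u+v$ and $v$, while
$$
u-\theta v=-\theta(1+\theta)\lambda .
$$
If $\theta$ is irrational, $\lambda$ is injective on the grid $(u,v)\in\{1,\dots,N\}^2$, and each of the three forms takes at most $2N$ values on it. Lift the grid as in the previous proof. Propositions 2 and 1 give $\gamma_+\le\log(2N)/\log N^2$, which tends to $1/2$.

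If $\theta=p/q$, the same coordinates show that $\beta=\beta(\{-1,0,\theta\})$ equals $\mathrm{SD}(\{0,1,\infty\};-p/q)$ in the notation of [13]. Tao [13, Theorem 1.3(i) and Example 1.2] proved that $2-\mathrm{SD}(\{0,1,\infty\};-p/q)$ lies between two absolute positive multiples of $1/\log(2+p+q)$. By Proposition 12, both moment exponents lie between $\frac12+\frac{2-\beta}8$ and $\frac12+\frac{2-\beta}2$. $\square$

For $\theta=1$, the bounds $1.77898\le\beta\le11/6$ of [8] and [7] give
$$12/23\le\gamma_-(\varphi_1)\le\gamma_+(\varphi_1)<0.563.$$
Improvements of the bounds on $\beta$, such as [4], carry over directly. We do not determine the exact exponent at rational $\theta$, and we do not know whether $\gamma_-=\gamma_+$ for every critic.

Every finite set of at least two rational slopes occurs in Proposition 12, since the break points of $\psi$ can be placed close together. Hence, if the moment exponents of these planar critics come arbitrarily close to the Mercer exponent $1$, then $\inf_{\mathcal B}\beta(\mathcal B)=1$. The latter statement is the arithmetic Kakeya conjecture.
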